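# Nearly Optimal Computation of Robust Solutions for Continuous-Time Linear Programming Problems with Time-Dependent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust continuous-time linear programming problems of fixed dimension and horizon. The data are piecewise continuous, depend affinely on a perturbation in a compact set, and satisfy nonnegativity and nondegeneracy conditions of Levinson type. Wu treated interval uncertainty and obtained an error bound that tends to zero, at the price of solving a dense linear program. We obtain strong duality for the wider model, together with an explicit error bound and a deterministic procedure that attains it. If the data are piecewise Lipschitz and the kernel has a piecewise Lipschitz gradient, feasible $\epsilon$-optimal primal and dual solutions cost $O(\epsilon^{-1}\log^3(1/\epsilon))$ operations. Operations are exact, and evaluations of the data and of barriers and support functions of the uncertainty sets have unit cost. For general moduli of smoothness of orders one and two, the cost is worst-case optimal up to the logarithmic factor, among methods that derive guaranteed bounds from point values.

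**Keywords:** continuous-time linear programming; robust counterpart; error bound; interior point method; computational complexity

**MSC:** 90C05; 90C17; 90C51; 90C60

## 1. Introduction

Continuous-time linear programming goes back to the bottleneck problems of Bellman [1]. Tyndall [2] proved a duality theorem for constant matrices, and Levinson [3] allowed the matrices to depend on time. Wu [4] gave a numerical method for the time-dependent case and extended it to interval uncertainty in [5]. The main theorem of [5], Theorem 1, gives a computable bound $\varepsilon_n\to0$ for the error of a discretization with $n$ subintervals, and deduces that there is no duality gap. It gives no rate, and it requires the exact solution of a linear program with about $n^2$ coefficients. The cost of that program is named in [5, Section 7] as the limitation of the method.

Efficient methods are known for separated problems with constant matrices; see Fleischer and Sethuraman [6] and Weiss [7]. Bampou and Kuhn [8] proved convergence of polynomial approximations for non-separated problems under Slater conditions. Robust counterparts in the sense of Ben-Tal and Nemirovski [9] were derived for continuous-time models by Bertsimas et al. [10], Ghate [11], and Ben-Gigi et al. [12]. We know of no matching upper and lower bounds on the cost of solving problems with a general time-dependent kernel, even without uncertainty.

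Fast linear programming does not by itself remove the limitation. Step functions may need about $1/\epsilon$ subintervals even for smooth data, so the program of [5] then has about $\epsilon^{-2}$ coefficients. Solvers running in matrix multiplication time [13,14], with the exponent announced in [15], take $\epsilon^{-9/4-o(1)}$ operations on it. For programs with $n$ variables and separators of size $m$, the randomized method of Dong et al. [17], which builds on [16], takes $n+\sqrt n\,m^2$ operations up to logarithms. Compressing a twice differentiable kernel leads to $m\approx\epsilon^{-1/2}$, so this route suggests $\epsilon^{-3/2}$ operations. It becomes nearly linear only for kernels with four derivatives.

Let $\omega_1$ be a modulus of continuity of the data, and let $\omega_2$ measure how well the kernel is approximated locally by affine functions. Under the assumptions and the cost model of Section 2, we construct feasible primal and dual step functions with an error bound
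$$\varepsilon_{n,m}\le C\big(\omega_1(1/n)+\omega_2(1/m)\big)\quad\text{in}\quad O\big((n+m^2)\log^3 n\big)\text{ operations}.$$
For data with bounded second derivatives, the cost is thus nearly linear in the size of the output. We also prove that $Q$ point values cannot, in the worst case, certify an error of smaller order than $\omega_1(1/Q)+\omega_2(Q^{-1/2})$. The model includes budgeted and ellipsoidal perturbations as well as intervals.

Several ingredients are borrowed. The exponential corrections that restore feasibility follow [3,5], and the multilevel form of the kernel follows Beylkin et al. [18]. Lazy updating of Hessians is due to Karmarkar [19]. Robust central paths and their implicit representation on a tree come from [13,16,17]. Evaluating different operators at different frequencies is the idea of sliding methods [20,21], and our correction of the delayed terms is Tseng's [22]. The new step is to apply this correction to the *increments* of an interior point path. One energy estimate then controls both the error caused by the delays and the number of Hessian updates, and no large dense system has to be solved.

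Section 2 states the problems and assumptions. Section 3 introduces the discretization, and Section 4 derives the error bound. Section 5 gives the computational procedure. Section 6 contains the main theorem and the lower bound.

## 2. Robust Continuous-Time Linear Programming Problems

Let $A(t)\in\mathbb R^{p'\times q}$, $B(t),K(t,s)\in\mathbb R^{p\times q}$ and $c(t)\in\mathbb R^p$ be bounded Borel functions of $t,s\in[0,T]$. Let $\mathcal U\subset\mathbb R^p$ and $\mathcal V\subset\mathbb R^{p'}$ be nonempty and compact, with $\mathcal V$ convex. The robust problem, with $z$ square integrable, is
$$
\begin{aligned}
\text{(RCLP)}\quad\max\quad&\Phi(z)=\int_0^T\min_{v\in\mathcal V}v^\top A(t)z(t)\,dt\\
\text{subject to}\quad&u^\top B(t)z(t)\le u^\top c(t)+\int_0^tu^\top K(t,s)z(s)\,ds,\\
&z(t)\ge0\qquad\text{for all }t\in[0,T]\text{ and }u\in\mathcal U.
\end{aligned}
$$
Write $\operatorname{cone}\mathcal U$ for the set of finite nonnegative combinations of points of $\mathcal U$. The optimistic dual in the sense of [23], with $w$ and $v$ square integrable, is
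$$
\begin{aligned}
\text{(DRCLP)}\quad\min\quad&\Psi(w)=\int_0^Tc(t)^\top w(t)\,dt\\
\text{subject to}\quad&B(t)^\top w(t)\ge A(t)^\top v(t)+\int_t^TK(s,t)^\top w(s)\,ds,\\
&w(t)\in\operatorname{cone}\mathcal U,\quad v(t)\in\mathcal V\qquad\text{for all }t\in[0,T].
\end{aligned}
$$
Optimal values are denoted by $V(\cdot)$. For feasible solutions, Fubini's theorem gives weak duality:
$$\Phi(z)\le\int_0^Tv^\top Az\,dt\le\int_0^Tw(t)^\top\Big(B(t)z(t)-\int_0^tK(t,s)z(s)\,ds\Big)dt\le\Psi(w).\tag{1}$$

We assume the following throughout, where $\mathbf 1$ is the vector of ones.

- **(A1)** $B(t)^\top u\ge0$, $K(t,s)^\top u\ge0$ and $c(t)^\top u\ge0$ for all $t,s$ and $u\in\mathcal U$.
- **(A2)** Some $u^*\in\operatorname{cone}\mathcal U$ satisfies $B(t)^\top u^*\ge\mathbf 1$ for all $t$.
- **(A3)** There is $\sigma>0$ such that, for each $t$ and $u\in\mathcal U$, either all nonzero components of $B(t)^\top u$ are at least $\sigma$, or $c(t)^\top u\ge\sigma$.
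- **(A4)** There are points $0=d_0<\dots<d_r=T$ and positive nondecreasing functions $\omega_1,\omega_2$ on $(0,\infty)$, with $\omega_j(0+)=0$ and $\omega_j(2h)\le2^j\omega_j(h)$, that have the following property. Let $E,E'\subset[0,T]$ be open intervals of length at most $h$ containing no $d_k$. Then the entries of $A,B,c$ on $E$, and those of $K$ on $E\times E'$, oscillate by at most $\omega_1(h)$. Moreover, each entry of $K$ is within $\omega_2(h)$ of an affine function on $E\times E'$.

If the data are uniformly continuous on each piece, (A4) holds with a suitable $\omega_1=\omega_2$. If they are piecewise Lipschitz and $K$ has a piecewise Lipschitz gradient, it holds with $\omega_1(h)=Ch$ and $\omega_2(h)=Ch^2$.

**Remark 1.** The problem (RCLP3) of [5] is the case in which $\mathcal U$ consists of the unit coordinate vectors, $\mathcal V=\{1\}$, and the data are the worst endpoints of the intervals. Conditions (6) and (7) of [5] give (A3), and (A2) with $u^*=\mathbf 1/\sigma$.

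The proof of Theorem 1 in [5] also uses $c\ge0$, through Proposition 1(ii) there. Some condition of this kind is needed. Take $T=2$ and $A=B=K=1$, with $c=1$ on $[0,1]$ and $c=1-\mathrm e$ on $(1,2]$. This problem is feasible, but Gronwall's inequality forces $z(t)=\mathrm e^t$ a.e. on $[0,1]$, so no step function is feasible.

**Remark 2.** Suppose that the data of constraint $i$ are affine in a perturbation $\zeta$ from a compact set $\mathcal Z_i$. Stack the coefficient rows to form $B,K,c$, and let $\mathcal U$ consist of the vectors having $(1,\zeta)$ in block $i$ and zeros elsewhere. This gives (RCLP). The perturbation may vary with $t$, but not separately with $s$. For intervals this restriction has no effect.

**Remark 3.** A solution that is feasible almost everywhere can be made feasible everywhere. On the exceptional set, put $z=0$, take any fixed $v\in\mathcal V$, and let $w$ be a large multiple of $u^*$. We make this modification without further mention.

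Fix a compact convex set $\mathcal W$ with $\mathcal U\cup\{0\}\subseteq\mathcal W\subseteq\operatorname{cone}\mathcal U$. Fix also self-concordant barriers on the relative interiors of $\mathcal W$ and $\mathcal V$; these always exist [24]. We use a random access machine with exact real numbers. An *operation* is one of the following:

- an arithmetic operation, a square root or a comparison;
- an evaluation of the data or the moduli at a point;
- an evaluation of the support function of $\mathcal W$ or $\mathcal V$, or of the gradient and Hessian of its barrier.

For polytopes, and so in the setting of [5], the third kind reduces to a bounded number of operations of the first kind. The same holds for ellipsoidal perturbations, where $\mathcal W$ can be taken to be a product of truncated second-order cones.

Constants, including those in $O(\cdot)$, depend only on the dimensions, these sets and barriers, the quantities $u^*,\sigma,d_k,\omega_1,\omega_2$, and a bound on the data. They are regarded as known. The Euclidean norm is denoted by $|\cdot|$.

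## 3. Discretization

Add breakpoints until $r$ is a power of two. Let $\theta:[0,1]\to[0,T]$ be piecewise affine with $\theta(k/r)=d_k$. Replace the data by
$$\theta'(t)A(\theta(t)),\qquad B(\theta(t)),\qquad c(\theta(t)),\qquad K(\theta(t),\theta(s))\theta'(s),$$
and the variables by $z\circ\theta$, $\theta'\cdot(w\circ\theta)$ and $v\circ\theta$. This preserves feasibility, objective values and step functions. It also preserves the assumptions, up to constant factors in the moduli. We may therefore assume that $T=1$ and $d_k=k/r$.

Choose $\kappa\ge1$ that bounds $c(t)^\top u^*$ and the $\ell_1$-norms of $K(t,s)^\top u^*$, $K(t,s)^\top u$ and $A(t)^\top v$, for all $u\in\mathcal U$ and $v\in\mathcal V$. Put
$$M=2\kappa \mathrm e^{2\kappa},\qquad\kappa'=\kappa M/\sigma,\qquad R=2\kappa'\mathrm e^{2\kappa'},\qquad n_0=\max\{r,2\kappa,2\kappa'\}.$$
Let $n=2^L\ge n_0$ and $m=2^{L'}$ with $1\le L'\le L$, and set
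$$\delta=\omega_1(1/n)+\omega_2(1/m).$$
Then $\omega_1(1)/n\le\delta\le\omega_1(1)+\omega_2(1)$. Let $t_i$ be the midpoint of $E_i=((i-1)/n,i/n)$, and let $A_i,B_i,c_i$ be the values of the data at $t_i$.

Repeated bisection of $\{1,\dots,n\}$ gives a binary tree. Its $2^\ell$ *nodes* $J$ of level $\ell$ correspond to the open dyadic intervals $E_J$ of length $2^{-\ell}$. Its *leaves* are the singletons.

For nodes $I,J$ of level $\ell$ with $J$ to the left of $I$, let $K_{IJ}$ be the bilinear interpolant of $K$ at the four points whose coordinates trisect $E_I$ and $E_J$. This interpolation has norm $9$ in the supremum norm and reproduces affine functions. Hence
$$|K_{IJ}-K|\le C\omega_2(2^{-\ell})\quad\text{on }E_I\times E_J.\tag{2}$$
This follows from (A4) if $2^\ell\ge r$, and from the boundedness of $K$ otherwise.

For $j<i$, let $\ell(i,j)$ be the first level at which $i$ and $j$ lie in different nodes. For $\ell\ge\ell(i,j)$, put $K^\ell_{ij}=K_{IJ}(t_i,t_j)$, where $I\ni i$ and $J\ni j$ have level $\ell$. Define
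$$\widetilde K_{ij}=K_{ij}^{\max\{\ell(i,j),L'\}}=K_{ij}^{\ell(i,j)}+\sum_{\ell(i,j)<\ell\le L'}\big(K^\ell_{ij}-K^{\ell-1}_{ij}\big).\tag{3}$$
By (2) and (A4),
$$|\widetilde K_{ij}-K(t,s)|\le C\delta\quad\text{for }(t,s)\in E_i\times E_j.\tag{4}$$

The discrete variable is $x=(x_i)_{i\le n}$, where
$$x_i=(z_i,w_i,v_i)\in X=[0,M]^q\times R\mathcal W\times\mathcal V.$$
Its primal and dual slacks are
$$\rho_i^P=c_i+\frac1n\sum_{j<i}\widetilde K_{ij}z_j-B_iz_i,\qquad\rho_i^D=B_i^\top w_i-A_i^\top v_i-\frac1n\sum_{j>i}\widetilde K_{ji}^\top w_j.$$
Put $F(x)_i=(\rho_i^D,\rho_i^P,A_iz_i)$. Then $F(x)=g+Sx$, where $g_i=(0,c_i,0)$ and $S$ is skew-symmetric. The discrete problem is to find $x\in X^n$ with a small *gap*
$$\Gamma(x)=\frac1n\max_{y\in X^n}\langle F(x),x-y\rangle.$$

Let $\mathcal P_J$ be the space of block vectors that vanish outside $J$ and are affine in $i$ on $J$. Let $\Pi_J$ be the orthogonal projection onto it, and let $\Pi_\ell$ be the sum of the $\Pi_J$ over level $\ell$. Put $\mathcal E_J=\mathcal P_I\oplus\mathcal P_{I'}$ if $J$ has children $I,I'$, and $\mathcal E_J=\mathcal P_J$ if $J$ is a leaf.

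These spaces have bounded dimension, and $\mathcal P_J\subseteq\mathcal E_J$. We represent their elements in the orthonormal bases obtained from constant and centred linear sequences. An operator *acts on* a subspace if it maps into that subspace and vanishes on its orthogonal complement.

**Lemma 1.** *There is a decomposition*
$$S=S^\circ+\sum_{\ell=1}^{L'}S_\ell,\qquad S^\circ=\sum_JS_J,$$
*into skew-symmetric operators such that $S_J$ acts on $\mathcal E_J$, $S_\ell$ acts on the range of $\Pi_\ell$, and, for a constant $C_1>0$,*
$$\|S_\ell\|\le\lambda_\ell:=C_14^{L'-\ell}\delta.$$
*Forming these operators, or multiplying a vector by $S$, takes $O(n+m^2)$ operations.*

**Proof.** The terms containing $A_i$ and $B_i$ form $S_{\{i\}}$. On each pair of sibling nodes, the first term on the right of (3) is affine in $i$ and in $j$ separately. Its contribution to $S$ is the operator $S_J$ of their parent.

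The level-$\ell$ difference in (3), extended by zero, is separately affine on every pair of nodes of level $\ell$. Its contribution is $S_\ell$. By (2) and the doubling condition, this difference is bounded by $C\omega_2(2^{-\ell})\le C4^{L'-\ell}\omega_2(1/m)$. Because of the factor $1/n$, the same bound holds for $\|S_\ell\|$.

Each $S_J$ has $O(1)$ coefficients and each $S_\ell$ has $O(4^\ell)$, and each coefficient costs $O(1)$ operations. To multiply by $S$, compute all $\Pi_Jx$ from the leaves upward, apply the stored matrices, and add the results from the root downward. $\square$

## 4. Analytic Formula of the Error Bound

Fix $x\in X^n$, and identify $z,w,v$ with step functions on the intervals $E_i$. Define the discrete objective values and violations by
$$\Phi_n=\frac1n\sum_i\min_{v'\in\mathcal V}v'^\top A_iz_i,\qquad\Psi_n=\frac1n\sum_ic_i^\top w_i,$$
$$\nu_i^P=\max_{u\in\mathcal W}(-u^\top\rho_i^P)\ge0,\qquad\nu_i^D=\max\{0,-\rho^D_{i1},\dots,-\rho^D_{iq}\}.$$
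Since $\langle Sx,x\rangle=0$, maximizing over each factor of $X^n$ separately gives
$$\Gamma(x)\ge\Psi_n-\Phi_n+\frac1n\sum_i\big(R\nu_i^P+M\nu_i^D\big).\tag{5}$$

An integral over a single interval $E_i$ contributes $O(1/n)=O(\delta)$. Hence (A4) and (4) give a constant $C_2$ such that $|\Phi(z)-\Phi_n|\le C_2\delta$ and $|\Psi(w)-\Psi_n|\le C_2\delta$, and such that, for $t\in E_i$ and $u\in\mathcal U$,
$$u^\top\Big(B(t)z_i-c(t)-\int_0^tK(t,s)z(s)\,ds\Big)\le\nu_i^P+C_2\delta,\tag{6}$$
$$B(t)^\top w_i-A(t)^\top v_i-\int_t^1K(s,t)^\top w(s)\,ds\ge-(\nu_i^D+C_2\delta)\mathbf 1.\tag{7}$$

Define corrections recursively by
$$f_i^P=\frac{2M}\sigma(\nu_i^P+C_2\delta)+\frac{2\kappa'}n\sum_{j<i}f_j^P,\qquad f_i^D=2(\nu_i^D+C_2\delta)+\frac{2\kappa}n\sum_{j>i}f_j^D.$$
On $E_i$ put
$$\widehat z=(z_i-f_i^P\mathbf 1)_+,\qquad\widehat w=w_i+f_i^Du^*,\qquad\widehat v=v_i,$$
where the positive part is taken componentwise. Finally, let
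$$\underline V=\Phi_n-\frac Rn\sum_i\nu_i^P-(R+1)C_2\delta,\qquad\overline V=\Psi_n+\frac Mn\sum_i\nu_i^D+(M+1)C_2\delta.$$

**Proposition 1.** *For every $x\in X^n$, the function $\widehat z$ is feasible for* (RCLP) *and $(\widehat w,\widehat v)$ is feasible for* (DRCLP). *Moreover, $\underline V\le\Phi(\widehat z)\le\Psi(\widehat w)\le\overline V$ and*
$$\varepsilon_{n,m}:=\overline V-\underline V\le\Gamma(x)+(M+R+2)C_2\delta.\tag{8}$$
*The step functions and the numbers $\underline V,\overline V$ are obtained from $x$ in $O(n+m^2)$ operations.*

**Proof.** Since $n\ge\max\{2\kappa,2\kappa'\}$, the recursions imply
$$\frac\sigma Mf_i^P\ge\nu_i^P+C_2\delta+\frac\kappa n\sum_{j\le i}f_j^P,\qquad f_i^D\ge\nu_i^D+C_2\delta+\frac\kappa n\sum_{j\ge i}f_j^D.\tag{9}$$
Dual feasibility follows from (7), (A2) and the second inequality.

Suppose that $\widehat z$ violates the constraint for some $t\in E_i$ and $u\in\mathcal U$, and put $b=B(t)^\top u\ge0$. By (A1), $b^\top\widehat z(t)>c(t)^\top u\ge0$. Let $\Sigma$ be the sum of those $b_j$ for which $\widehat z_j(t)>0$, so that $\Sigma>0$.

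In the first case of (A3) we have $\Sigma\ge\sigma$. In the second we have $M\Sigma\ge b^\top\widehat z(t)>\sigma$. In both cases,
$$b^\top(z_i-\widehat z(t))\ge\sigma f_i^P/M.$$
Replacing $z$ by $\widehat z$ lowers the integral term by at most $(\kappa/n)\sum_{j\le i}f_j^P$. By (6) and (9), the constraint therefore holds, a contradiction.

The partial sums of $f^P$ and $f^D$ satisfy linear recursions with factors $1+2\kappa'/n$ and $1+2\kappa/n$, respectively. Hence
$$\kappa\sum_if_i^P\le R\sum_i(\nu_i^P+C_2\delta),\qquad\kappa\sum_if_i^D\le M\sum_i(\nu_i^D+C_2\delta).\tag{10}$$
Also, $\Phi(\widehat z)\ge\Phi(z)-(\kappa/n)\sum_if_i^P$ and $\Psi(\widehat w)\le\Psi(w)+(\kappa/n)\sum_if_i^D$. Together with (1), this proves the chain of inequalities, and (8) follows from (5). The computation needs one multiplication by $S$ and $O(n)$ further operations. $\square$

## 5. Computational Procedure

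It remains to find $x$ with $\Gamma(x)=O(\delta)$. Adding barriers of the three factors of $X$ gives a self-concordant barrier $\phi$ with a parameter $\vartheta\ge1$.

Choose rescaled Euclidean coordinates on the affine hull of $X$ such that $X$ has diameter one and $\nabla\phi(0)=0$. Pull $F$ back to these coordinates, so that $\Gamma$ is unchanged. The same change is made in every block. Hence Lemma 1 remains valid with a new $C_1$, and $|g|=O(\sqrt n)$.

For a positive definite matrix $H$, write $\|y\|_H=\langle Hy,y\rangle^{1/2}$, and let $\|\cdot\|_H^*$ be the dual norm. When $H=\nabla^2\phi(a)$, we use the subscript $a$. We need the following standard facts [25, Sections 4.1 and 4.2], valid for $a\in\operatorname{int}X$ and $\varrho=\|y\|_a<1$.

- **(S1)** We have $a+y\in\operatorname{int}X$ and $\|\cdot\|^*_{a+y}\le(1-\varrho)^{-1}\|\cdot\|_a^*$. Since $X$ has diameter one, the first assertion implies $\|\cdot\|_a^*\le|\cdot|$.
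- **(S2)** $\|\nabla\phi(a+y)-\nabla\phi(a)-\nabla^2\phi(a)y\|_a^*\le\varrho^2/(1-\varrho)$.
- **(S3)** $\|\nabla\phi(a)\|_a^*\le\sqrt\vartheta$.
- **(S4)** If $\|\pi-\nabla\phi(a)\|_a^*\le1/4$, then $\langle\pi,a'-a\rangle\le2\vartheta$ for all $a'\in X$. This is a case of [25, Theorem 4.2.7].

Let $N$ be the least power of two that is at least $\max\{4n,16L\lambda_1/\delta\}$, and put
$$\Lambda=\log_2N,\qquad\eta=\frac1{1000\Lambda},\qquad\gamma=\frac\eta{20\sqrt\vartheta}.$$
Then $N=O(n+Lm^2)$ and $1/\gamma=O(L)$.

Given $\mu\ge\delta$, let $N_\ell$ be the least of $1,2,4,\dots$ that is at least $16L\lambda_\ell/\mu$. It divides $N$, and we put $T_\ell=N/N_\ell$. Note that
$$\sum_{\ell=1}^{L'}\lambda_\ell T_\ell\le\mu N/16.\tag{11}$$

**Definition 1.** Let $x\in(\operatorname{int}X)^n$, let $\pi$ be a block vector of the same size, and put $\chi_i=\pi_i-\nabla\phi(x_i)$. The pair $(x,\pi)$ is *$\mu$-centred* if
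$$\|\chi_i\|_{x_i}^*\le\eta/10\ \text{ for all }i,\qquad|F(x)+\mu\pi|\le\eta\mu\sqrt n.$$

Each leaf $i$ carries a *deadline* $\tau_i$. A *regular reset* of the leaf sets $\tau_i=N/2$, and an *early reset* halves $\tau_i$. Either kind then records the current values of $x_i,\pi_i,\chi_i$ as $\bar x_i,\bar\pi_i,\bar\chi_i$, and sets
$$H_i=\nabla^2\phi(\bar x_i),\qquad b_i=-\bar\chi_i/\tau_i.$$
The moves from one reset of a leaf to the next form a *period*. Write $H=\operatorname{diag}(H_i)$ and $b=(b_i)$. The procedure is as follows.

- **Step 1.** Set $x=\pi=0$ and $\mu=\max\{\delta,|g|/(\eta\sqrt n)\}$.
- **Step 2.** If $\mu\le\delta$, return $x$. Otherwise begin a *phase*: put $e=F(x)+\mu\pi$, put $\xi_\ell=0$ for $1\le\ell\le L'$, and give every leaf a regular reset.
- **Step 3.** For $k=1,\dots,N$, do the following.

  (a) Define the *move* $\Delta^k$ by the linear system
  $$\mu(H\Delta^k+b)+S^\circ\Delta^k+\sum_\ell s_\ell^k+\frac eN=0,\qquad s_\ell^k=S_\ell\xi_\ell+\lambda_\ell(\Pi_\ell\Delta^k-\xi_\ell).\tag{12}$$
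  Add $\Delta^k$ to $x$, and add $H\Delta^k+b$ to $\pi$.

  (b) For each $\ell$ such that $T_\ell$ divides $k$, let $y$ be the mean of the last $T_\ell$ vectors $\Pi_\ell\Delta^j$. Replace $\xi_\ell$ by
  $$\xi_\ell^+=y-\lambda_\ell^{-1}S_\ell(y-\xi_\ell).\tag{13}$$

  (c) Give a regular reset to each leaf whose period has lasted $\tau_i$ moves. Among the other leaves, give an early reset to all those with $\|x_i-\bar x_i\|_{H_i}>2\eta$, and to none with $\|x_i-\bar x_i\|_{H_i}<\eta$. Between these thresholds either choice is allowed.
- **Step 4.** Replace $\pi$ by $(1+\gamma)\pi$ and $\mu$ by $\mu/(1+\gamma)$. Go to Step 2.

The matrix of (12) has a positive definite symmetric part, so the move is well defined. Within a phase, $x^k$ denotes the point after $k$ moves, and $H^k,b^k$ denote the values used in move $k$. We first analyse the iterates, and then show how to compute them implicitly.

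**Lemma 2.** *Let $\Delta^1,\dots,\Delta^N$ be arbitrary. Starting from $\xi_\ell=0$, define $s_\ell^k$ by the second formula in* (12), *and update $\xi_\ell$ as in Step 3(b). If $\xi_\ell^{\rm end}$ is its final value, then*
$$\sum_{k=1}^Ns_\ell^k=S_\ell\sum_{k=1}^N\Delta^k+\lambda_\ell T_\ell\xi_\ell^{\rm end},\qquad\sum_{k=1}^N\langle s_\ell^k,\Delta^k\rangle\ge\frac12\lambda_\ell T_\ell|\xi_\ell^{\rm end}|^2.$$
*Moreover, $\sum_{k\le k_0}\langle s_\ell^k,\Delta^k\rangle\ge0$ for every $k_0\le N$.*

**Proof.** We drop the index $\ell$ and consider one group of $T_\ell$ moves between updates of $\xi$. By (13), the mean of $s^k$ over this group is
$$S\xi+\lambda(y-\xi)=Sy+\lambda(\xi^+-\xi).$$
Summing over the groups gives the identity.

The vectors $\xi$ and $s^k$ lie in the range of $\Pi$, and $\langle s^k,\Delta^k\rangle$ is a convex function of $\Pi\Delta^k$. By Jensen's inequality and skew-symmetry, its mean is at least
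$$\lambda\langle\xi^+-\xi,y\rangle=\frac\lambda2\big(|\xi^+|^2-|\xi|^2+|y-\xi|^2-|y-\xi^+|^2\big).$$
Since $\|S\|\le\lambda$, formula (13) gives $|y-\xi^+|\le|y-\xi|$. Summing proves the inequality. For the last assertion, replace the moves after $k_0$ by zero; this does not change the earlier $s^k$. $\square$

**Lemma 3.** *Suppose that a phase starts from a $\mu$-centred pair. Then its iterates stay in $(\operatorname{int}X)^n$,*
$$\sum_{k=1}^N\|\Delta^k\|_{H^k}\le2\eta\sqrt n,\tag{14}$$
*and Step 4 produces a centred pair for the new value of $\mu$.*

**Proof.** We show by induction that $\|\Delta^k\|_{H^k}\le\eta$. Assume this for $k<k_0$.

*Centring errors.* Up to time $k_0-1$, rule (c) gives $\|x_i-\bar x_i\|_{H_i}\le3\eta$. The iterates are therefore interior by (S1). After $j\le\tau_i$ moves of a period,
$$\pi_i=\bar\pi_i+H_i(x_i-\bar x_i)+jb_i.\tag{15}$$
Consequently,
$$\chi_i=(1-j/\tau_i)\bar\chi_i-\big[\nabla\phi(x_i)-\nabla\phi(\bar x_i)-H_i(x_i-\bar x_i)\big],$$
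and (S1) and (S2) give
$$\|\chi_i\|_{x_i}^*\le\frac{1-j/\tau_i}{1-3\eta}\|\bar\chi_i\|^*_{\bar x_i}+10\eta^2.\tag{16}$$

A period with deadline one always ends in a regular reset. Hence at most $\Lambda$ periods, of total length less than $N$, separate two regular resets. Suppose that the error at a regular reset is $a_0$. By (16), until the next one it is at most
$$(1-3\eta)^{-\Lambda}(a_0+10\eta^2\Lambda)\le1.01\,(a_0+\eta/100).$$
At time zero, $a_0\le\eta/10$. At a later regular reset, (16) with $j=\tau_i$ gives $a_0\le10\eta^2\le\eta/300$. Thus the error is always at most $\eta/4$, and it is at most $\eta/50$ from the first regular reset after time zero onward.

*Energy estimate.* Put
$$\mathcal K=\sum_{k\le k_0}\|\Delta^k\|_{H^k}^2,\qquad\mathcal Q=\sum_\ell\sum_{k\le k_0}\langle s_\ell^k,\Delta^k\rangle,\qquad\mathcal B=\sum_{k\le k_0}\big(\|b^k\|_{H^k}^*\big)^2.$$
A period that starts with an early reset and has deadline $\tau$ contributes at most $\eta^2/(16\tau)$ to $\mathcal B$. In its preceding period, the same leaf travelled a distance of at least $\eta$ in fewer than $2\tau$ moves. By the Cauchy–Schwarz inequality, that period contributes at least $\eta^2/(2\tau)$ to $\mathcal K$.

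In a period that starts with a regular reset, $\|b_i\|_{H_i}^*\le\eta/(2N)$. Therefore
$$\mathcal B\le\frac{\mathcal K}8+\frac{\eta^2n}{4N}.$$
Take the inner product of (12) with $\Delta^k/\mu$ and sum over $k\le k_0$. Since $S^\circ$ is skew-symmetric and $\|e\|_{H^k}^*\le|e|\le\eta\mu\sqrt n$, we obtain
$$\mathcal K+\frac{\mathcal Q}\mu=-\sum_{k\le k_0}\Big\langle b^k+\frac e{\mu N},\Delta^k\Big\rangle\le\frac{\mathcal K}2+\mathcal B+\frac{\eta^2n}N.$$
Hence $\frac38\mathcal K+\mathcal Q/\mu\le\frac54\eta^2n/N$. Lemma 2 gives $\mathcal Q\ge0$, so
$$\mathcal K\le4\eta^2n/N,\qquad\mathcal Q\le2\mu\eta^2n/N.\tag{17}$$
Since $N\ge4n$, this closes the induction. All the estimates above therefore hold through time $N$. In particular, (14) follows from (17) and the Cauchy–Schwarz inequality.

*End of the phase.* Summing (12) over $k$ and using Lemma 2 shows that, at time $N$,
$$F(x)+\mu\pi=-\sum_\ell\lambda_\ell T_\ell\xi_\ell^{\rm end}.$$
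By Lemma 2, (11) and (17), the squared norm of this vector is at most
$$\Big(\sum_\ell\lambda_\ell T_\ell\Big)\sum_\ell\lambda_\ell T_\ell|\xi_\ell^{\rm end}|^2\le\frac{\mu N}{16}\cdot2\mathcal Q\le\frac14\eta^2\mu^2n.$$
Step 4 preserves $\mu\pi$ and divides $\mu$ by less than two. The second condition of Definition 1 follows.

Every leaf has had a regular reset after time zero. By (S3), its error after Step 4 is at most $(1+\gamma)\eta/50+\gamma\sqrt\vartheta\le\eta/10$. This is the first condition. $\square$

**Lemma 4.** *A phase that starts from a $\mu$-centred pair can be carried out in*
$$O\big(L(n+m^2)+L^2m^2\delta/\mu\big)$$
*operations.*

**Proof.** *Elimination on the tree.* Write (12) as $\big(\sum_J\mathcal A_J\big)\Delta=\sum_J\mathfrak b_J$, where $\mathcal A_J$ acts on $\mathcal E_J$ and $\mathfrak b_J\in\mathcal E_J$, as follows.

- For a leaf $J=\{i\}$, take $\mathcal A_J=\mu H_i+S_J$ and $\mathfrak b_J=-\mu b_i-e_i/N$.
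- For a node of level $\ell-1$ with $\ell\le L'$, let $\mathcal A_J$ be $S_J$ plus $\lambda_\ell$ times the orthogonal projection onto $\mathcal E_J$. Let $\mathfrak b_J$ be the restriction of $\lambda_\ell\xi_\ell-S_\ell\xi_\ell$ to $J$.
- For every other node, take $\mathcal A_J=S_J$ and $\mathfrak b_J=0$.

On vectors supported in $J$, the operator $\sum_{I\subseteq J}\mathcal A_I$ has a positive definite symmetric part. We may therefore define a linear map on $\mathbb R\times\mathcal P_J$ by
$$G_J(a,\psi)=\Big(\sum_{I\subseteq J}\mathcal A_I\Big)^{-1}\Big(a\sum_{I\subseteq J}\mathfrak b_I+\psi\Big).$$
The current move is $G_{\rm root}(1,0)$.

If $J$ has children $I,I'$, consider the square linear system
$$\psi_I+\psi_{I'}=a\mathfrak b_J+\psi-\mathcal A_J\big(G_I(a,\psi_I)+G_{I'}(a,\psi_{I'})\big)\tag{18}$$
in the unknowns $\psi_I\in\mathcal P_I$ and $\psi_{I'}\in\mathcal P_{I'}$. By substitution, every solution satisfies
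$$G_J(a,\psi)=G_I(a,\psi_I)+G_{I'}(a,\psi_{I'}).\tag{19}$$
For $(a,\psi)=0$, equations (19) and (18) force $\psi_I=\psi_{I'}=0$. Thus (18) is uniquely solvable.

We do not store $G_J$. At each node we store the map $\Pi_JG_J$, the quadratic form $\|G_J(\cdot)\|_H^2$, and the *transfer maps* $(a,\psi)\mapsto(a,\psi_I)$ to the children. These objects have bounded size, and at a leaf they are computed directly. Since $\mathcal A_J$ acts on $\mathcal E_J$, system (18) involves the children only through $\Pi_IG_I$ and $\Pi_{I'}G_{I'}$. By (19) and the inclusion $\mathcal P_J\subseteq\mathcal E_J$, the objects at $J$ are obtained from those of its children in $O(1)$ operations.

*Postponed moves.* Each node also stores a time $k_J$, the vector $\Pi_Jx^{k_J}$, and a *tag* $\mathfrak t_J\in\mathbb R\times\mathcal P_J$. Let $k_J^+$ be the time stored at the parent of $J$, or the current time if $J$ is the root. Starting with zero times and tags, we maintain
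$$k_J\le k_J^+,\qquad G_J\mathfrak t_J=\big(x^{k_J^+}-x^{k_J}\big)\big|_J.\tag{20}$$
A move is made by adding $(1,0)$ to the tag of the root.

To *push* $J$, add the transfers of $\mathfrak t_J$ to the tags of its children, add $\Pi_JG_J\mathfrak t_J$ to the stored vector, and set $k_J=k_J^+$ and $\mathfrak t_J=0$. This costs $O(1)$ operations and preserves (20), by (19).

Before changing $\mathcal A_J$ or $\mathfrak b_J$, push every node on the path from the root to $J$, in that order. After the change, recompute the stored maps and forms upward along this path. Only the maps $G_I$ on the path change, and their tags are zero, so (20) persists.

In particular, a reset costs $O(L)$ operations: the pushes reveal $x_i$, and (15) gives $\pi_i$. To update $\xi_\ell$, push all nodes of levels $0,\dots,\ell$ from the top. This reveals $\Pi_\ell x^k$. Subtracting the vector saved at the previous update, or at time zero, gives $T_\ell y$. We then apply (13), change the $\mathfrak b_J$ of level $\ell-1$, and recompute levels $\ell-1,\dots,0$. This costs $O(4^\ell)$ operations.

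*Finding the resets.* Regular resets are kept in lists indexed by their due time. After performing those that are due, push nodes with
$$\|G_J\mathfrak t_J\|_H>\eta':=\frac\eta{2(L+1)}$$
until none remains. Call these pushes *forced*. Summing (20) along a path then shows that the vector stored at each leaf is within $\eta/2$ of the current $x_i$ in the norm $\|\cdot\|_{H_i}$.

Give an early reset to exactly those leaves whose stored vector is now farther than $3\eta/2$ from $\bar x_i$. This obeys rule (c). Only tags and stored vectors that have changed need to be tested, and each push or move creates $O(1)$ such tests.

*Counting.* At a forced push of $J$, no leaf of $J$ has been reset after time $k_J$, since such a reset would have advanced $k_J$. Hence (20) gives
$$\eta'<\sum_{k_J<k\le k_J^+}\big\|\Delta^k|_J\big\|_{H^k}.$$
For a fixed node, these time intervals are disjoint. By the Cauchy–Schwarz inequality on each level and (14), the number of forced pushes is at most
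$$\frac1{\eta'}\sum_{\ell=0}^L2^{\ell/2}\sum_k\|\Delta^k\|_{H^k}\le16(L+1)n.$$
In the same way, the number of early resets is at most $\eta^{-1}\sqrt n\sum_k\|\Delta^k\|_{H^k}\le2n$. A regular reset after time zero ends either a period begun by an early reset or a period of $N/2$ moves. There are therefore $O(n)$ resets in all.

Initializing the phase costs $O(N+m^2)$ operations. Recovering the final $x$ and $\pi$ by pushing all nodes costs $O(n)$. The total is
$$O\Big(N+nL+m^2+\sum_{\ell\le L'}N_\ell4^\ell\Big).$$
Since $N_\ell\le1+32L\lambda_\ell/\mu$ and $4^\ell\lambda_\ell=C_1m^2\delta$, the claim follows. $\square$

**Proposition 2.** *The procedure returns $x\in X^n$ with $\Gamma(x)\le(2\vartheta+1)\delta$ after $O((n+m^2)\log^3n)$ operations.*

**Proof.** The pair in Step 1 is centred, so by Lemma 3 the pair is centred at every visit to Step 2. On termination, put $e=F(x)+\mu\pi$. For $y\in X^n$, (S4) and the bound $|x-y|\le\sqrt n$ give
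$$\langle F(x),x-y\rangle=\mu\langle\pi,y-x\rangle+\langle e,x-y\rangle\le(2\vartheta+\eta)\mu n.$$
Since $\mu\le\delta$, this proves the bound on $\Gamma$.

Initially $\mu/\delta=O(nL)$, so there are $O(L/\gamma)=O(L^2)$ phases. The values of $\mu$ in these phases exceed $\delta$ and form a geometric sequence. The sum of $\delta/\mu$ over the phases is therefore $O(1/\gamma)=O(L)$. Summing the bounds of Lemma 4 gives $O(L^3(n+m^2))$. $\square$

## 6. Convergence and Complexity of Approximate Solutions

**Theorem 1.** *Assume* (A1)–(A4), *and count operations as in Section 2.*

(i) *Let $2\le m\le n$ be powers of two with $n\ge n_0$. Using $O(n+m^2)$ point values of the data and $O((n+m^2)\log^3n)$ operations, one can compute feasible step functions $\widehat z$ and $(\widehat w,\widehat v)$ on $n$ subintervals, and numbers $\underline V,\overline V$, such that*
$$\underline V\le\Phi(\widehat z)\le V(\mathrm{RCLP})\le V(\mathrm{DRCLP})\le\Psi(\widehat w)\le\overline V$$
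*and*
$$\varepsilon_{n,m}=\overline V-\underline V\le C\big(\omega_1(1/n)+\omega_2(1/m)\big).$$

(ii) **(Strong Duality).** *We have $V(\mathrm{RCLP})=V(\mathrm{DRCLP})$, and both values are attained. Along any sequence with $m,n\to\infty$, both $\underline V$ and $\overline V$ converge to this value. The approximate solutions are bounded in $L^2$, and all their weak cluster points are optimal.*

**Proof.** Part (i) follows from Lemma 1, Propositions 1 and 2, and (1). Letting $m,n\to\infty$ gives the equality of the optimal values and the convergence of the bounds.

The violations $\nu_i^D$ are bounded uniformly for $x\in X^n$. By (10) and the recursion, so are the $f_i^D$. Almost everywhere, the functions $(\widehat z,\widehat w,\widehat v)$ thus take values in a fixed compact convex set
$$[0,M]^q\times\big(R\mathcal W+[0,C]u^*\big)\times\mathcal V,$$
whose middle factor lies in $\operatorname{cone}\mathcal U$.

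The functions with values in this set that satisfy the constraints almost everywhere form a bounded closed convex subset of $L^2$. This subset is weakly compact. The functional $\Phi$ is concave and continuous, hence weakly upper semicontinuous, and $\Psi$ is weakly continuous. Weak cluster points therefore exist and, in view of Remark 3, are optimal. $\square$

A feasible solution is called *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the optimum.

**Corollary 1.** *Assume* (A1)–(A4) *with $\omega_1(h)=Ch^\alpha$ and $\omega_2(h)=Ch^\beta$, where $0<\alpha\le1$ and $\alpha\le\beta\le2$. For $0<\epsilon\le1/2$, primal and dual $\epsilon$-optimal step functions, and an interval of length at most $\epsilon$ containing the optimal value, can be computed in*
$$O\big((\epsilon^{-1/\alpha}+\epsilon^{-2/\beta})\log^3(1/\epsilon)\big)$$
*operations. For $\alpha=1$ and $\beta=2$, this is $O(\epsilon^{-1}\log^3(1/\epsilon))$.*

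**Proof.** In Theorem 1, take $n$ of order $\epsilon^{-1/\alpha}$ and $m\le n$ of order $\epsilon^{-1/\beta}$. $\square$

With $n$ and $m^2$ of order $Q$, Theorem 1 gives the error $O(\omega_1(1/Q)+\omega_2(Q^{-1/2}))$ from $O(Q)$ point values and $O(Q\log^3Q)$ operations. We now show that this error cannot be improved. There is no loss in assuming $\omega_2\le\omega_1$, since (A4) remains true when $\omega_2$ is replaced by $\min\{\omega_1,\omega_2\}$. The proof is the usual adversary argument of information-based complexity [26].

**Theorem 2.** *Let $\omega_2\le\omega_1$ be as in* (A4). *Consider the scalar problems with $T=r=1$, $\mathcal U=\mathcal V=\{1\}$, $A=B=1$, $1\le c\le2$ and $0\le K\le1$ that satisfy* (A4). *Suppose that an algorithm accesses $c$ and $K$ only through point values and always returns an interval containing $V(\mathrm{RCLP})$. If it uses at most $Q\ge1$ point values on the instance $c=1$, $K=0$, then its interval for that instance has length at least*
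$$c_0\big(\omega_1(1/Q)+\omega_2(Q^{-1/2})\big),$$
*where $c_0>0$ depends only on the moduli.*

**Proof.** The instance $c=1$, $K=0$ has value one. Divide $[0,1]$ into intervals of length $h_1=1/(2Q)$. Divide $[\frac12,1]\times[0,\frac12]$ into squares of side $h_2=1/(2\lceil\sqrt{2Q}\rceil)$. At least half of the intervals, and at least half of the squares, contain no queried point in their interior. Call them *free*.

Fix a smooth nonzero function $\psi\ge0$ supported in $(0,1)$, and a small constant $a>0$. On each free interval, add to $c$ a copy of $a\omega_1(h_1)\psi$ with its argument rescaled to that interval. On each free square, add to $K$ a copy of $a\omega_2(h_2)\psi\otimes\psi$ in the same way.

The doubling conditions give
$$\omega_j(h')(h/h')^j\le2^j\omega_j(h)\quad\text{for }h\le h'.$$
For $a$ small, independently of $Q$, this inequality, Taylor's formula and $\omega_2\le\omega_1$ verify (A4) at scales below the width of the added functions. At larger scales their heights verify it. The new instance therefore belongs to the class.

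The algorithm receives the same answers on both instances, so its interval contains both optimal values. For the new instance, $z(t)=c(t)+\int_0^tK(t,s)\,ds$ is feasible, because $z\ge1$. Its objective value is at least $1+c_1(\omega_1(h_1)+\omega_2(h_2))$ for a constant $c_1>0$. Since $h_1=1/(2Q)$ and $h_2\ge1/(6\sqrt Q)$, the doubling conditions give the result. $\square$

Both exponents in Corollary 1 are thus optimal in the worst case. The proof uses a single run, so it also covers randomized algorithms whose answers are never wrong. It makes no claim about algorithms that may fail.

**Example 1.** Further smoothness cannot lower the exponent below one if the solution is listed as a step function. Take $T=A=B=1$, $K=0$ and $c(t)=t$, without uncertainty. A feasible step function with steps of lengths $h_1,\dots,h_n$ loses at least $\frac12\sum_ih_i^2\ge1/(2n)$ in objective value. An $\epsilon$-optimal one therefore has at least $1/(2\epsilon)$ steps.

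## 7. Conclusions

Under (A1)–(A4), the computable error bound and the absence of a duality gap established in [5] extend, with a different discretization, from intervals to affinely parametrized compact uncertainty sets. The error bound has an explicit order and is reached without solving a dense linear program. For data with bounded second derivatives on each piece, the work falls from at least order $\epsilon^{-2}$ in the worst case to $O(\epsilon^{-1}\log^3(1/\epsilon))$. For every admissible pair of moduli, the cost is optimal up to the logarithmic factor in the sense of Theorem 2.

These results are asymptotic statements in exact arithmetic. The dimensions and the horizon are fixed, the constants are large, and no claim is made about practical running time. We do not know whether the logarithmic factor can be removed.

## References

1. Bellman, R.E. *Dynamic Programming*; Princeton University Press: Princeton, NJ, USA, 1957.
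2. Tyndall, W.F. A duality theorem for a class of continuous linear programming problems. *J. Soc. Ind. Appl. Math.* **1965**, *13*, 644–666.
3. Levinson, N. A class of continuous linear programming problems. *J. Math. Anal. Appl.* **1966**, *16*, 73–83.
4. Wu, H.-C. Numerical method for solving the continuous-time linear programming problems with time-dependent matrices and piecewise continuous functions. *AIMS Math.* **2020**, *5*, 5572–5627.
5. Wu, H.-C. Robust solutions for uncertain continuous-time linear programming problems with time-dependent matrices. *Mathematics* **2021**, *9*, 885.
6. Fleischer, L.; Sethuraman, J. Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions. *Math. Oper. Res.* **2005**, *30*, 916–938.
7. Weiss, G. A simplex based algorithm to solve separated continuous linear programs. *Math. Program.* **2008**, *115*, 151–198.
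8. Bampou, D.; Kuhn, D. Polynomial approximations for continuous linear programs. *SIAM J. Optim.* **2012**, *22*, 628–648.
9. Ben-Tal, A.; Nemirovski, A. Robust solutions of uncertain linear programs. *Oper. Res. Lett.* **1999**, *25*, 1–13.
10. Bertsimas, D.; Nasrabadi, E.; Paschalidis, I.C. Robust fluid processing networks. *IEEE Trans. Autom. Control* **2015**, *60*, 715–728.
11. Ghate, A. Robust continuous linear programs. *Optim. Lett.* **2020**, *14*, 1627–1642.
12. Ben-Gigi, R.; Shindin, E.; Shtern, S. Partially adaptive robust optimization for uncertain fluid processing networks. arXiv:2610.25513, 2026.
13. Cohen, M.B.; Lee, Y.T.; Song, Z. Solving linear programs in the current matrix multiplication time. *J. ACM* **2021**, *68*, Article 3.
14. *Solving Linear Programs in Truly Matrix Multiplication Time*. Preprint, arXiv:2612.24403, 2026.
15. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
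16. Dong, S.; Lee, Y.T.; Ye, G. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. arXiv:2011.05365, 2020.
17. Dong, S.; Goranci, G.; Li, L.; Sachdeva, S.; Ye, G. Fast algorithms for separable linear programs. arXiv:2310.16351, 2023.
18. Beylkin, G.; Coifman, R.; Rokhlin, V. Fast wavelet transforms and numerical algorithms I. *Commun. Pure Appl. Math.* **1991**, *44*, 141–183.
19. Karmarkar, N. A new polynomial-time algorithm for linear programming. *Combinatorica* **1984**, *4*, 373–395.
20. Lan, G.; Ouyang, Y. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.
21. Zhang, J.; Jaillet, P. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.
22. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
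23. Beck, A.; Ben-Tal, A. Duality in robust optimization: Primal worst equals dual best. *Oper. Res. Lett.* **2009**, *37*, 1–6.
24. Nesterov, Y.; Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*; SIAM: Philadelphia, PA, USA, 1994.
25. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
26. Traub, J.F.; Wasilkowski, G.W.; Woźniakowski, H. *Information-Based Complexity*; Academic Press: New York, NY, USA, 1988.
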